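\documentclass{llncs}
\usepackage{amsmath,amssymb,tikz}

\newcommand{\Dist}{\mathsf{Dist}}
\newcommand{\supp}{\mathsf{supp}}
\newcommand{\Inf}{\mathit{Inf}}
\newcommand{\Reach}{\mathsf{Reach}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{Exact Quantitative Verification of\\ Open Interval Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
An open interval Markov chain confines each transition probability to an interval with rational endpoints, either of which may be excluded. Sproston showed that, under both standard semantics, reachability probabilities of such a chain can be compared with $0$ and $1$ in polynomial time. We extend this to every rational lower or upper bound, strict or not, and to every Streett or Rabin condition on the states, including parity conditions. We compute optimal probabilities exactly and decide whether they are attained. When transition probabilities may change at every step, we also decide in polynomial time any system of strict and non-strict linear inequalities on the probabilities of a fixed number of such conditions. When they are chosen once, this more general problem is NP-complete. For a single lower or upper bound, we show that finite-memory schedulers achieve no more than memoryless ones; a special case was conjectured by Sproston. The results remain true when the intervals of each state are replaced by a rational system of strict and non-strict linear inequalities.
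\end{abstract}

\section{Introduction}\label{sec:intro}

Probabilistic model checking answers questions such as whether a system fails with probability below $10^{-3}$ \cite{BK08}. The transition probabilities on which the answer depends are often known only up to some error. \emph{Interval Markov chains} (IMCs) \cite{JL91} record this by labelling each transition with an interval, and they can be read in two ways \cite{SVA06}. In the \emph{uncertain Markov chain} (UMC) semantics, one value is picked from each interval before the system starts. In the \emph{interval Markov decision process} (IMDP) semantics, a scheduler picks new values at every step.

\begin{figure}[t]
\centering\scriptsize
\begin{tikzpicture}[->,auto,st/.style={draw,circle,inner sep=3pt}]
\node[st] (a) at (0,0) {$s_0$};
\node[st] (b) at (2,0) {$s_1$};
\path (a) edge[loop above] node {$(0,1)$} (a)
      (a) edge node {$(0,1)$} (b)
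      (b) edge[loop above] node {$[1,1]$} (b);
\node[st] (c) at (5,0) {$s_0$};
\node[st] (d) at (7,0) {$s_1$};
\node[st] (e) at (9,0) {$s_2$};
\path (c) edge[loop above] node {$[0,1]$} (c)
      (c) edge[bend left] node {$[0,1]$} (d)
      (d) edge[bend left] node {$(0,1)$} (c)
      (d) edge node {$(0,1)$} (e)
      (e) edge[loop above] node {$[1,1]$} (e);
\end{tikzpicture}
\caption{The open IMCs $\cO_1$ (left, from \cite{Spr18}) and $\cO_2$ (right).}
\label{fig:ex}
\end{figure}

In an \emph{open} IMC \cite{CK15}, an interval need not contain its endpoints. Adding the endpoints can change the answer to a verification question. Consider the probability of visiting $s_1$ infinitely often from $s_0$ in the chain $\cO_2$ of Figure~\ref{fig:ex}. In the UMC semantics it is always $0$. In the IMDP semantics its possible values form the interval $[0,1)$. Once the intervals are closed, the value $1$ is attained in both semantics.

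Sproston \cite{Spr18,Spr23} gave polynomial-time algorithms that take excluded endpoints into account. They solve the \emph{qualitative reachability} problems: is a target reached with probability $0$, or with probability $1$, for some or for all choices of probabilities? Quantitative and $\omega$-regular properties are proposed as future work in \cite{Spr18}. It is also conjectured there that finite memory does not help a scheduler to keep a reachability probability below $1$.

In this paper we prove the following results.
\begin{itemize}
\item In both semantics, we can decide in polynomial time whether some choice, or every choice, of probabilities satisfies $\Pr(\Phi)\bowtie\lambda$. Here $\Phi$ is a Streett or Rabin condition on states, $\lambda$ is rational and ${\bowtie}\in\{<,\le,\ge,>\}$. We can also compute the optimal probabilities and decide whether they are attained (Theorems~\ref{thm:umc} and~\ref{thm:imdp}). The two theorems of \cite{Spr18} are the case of reachability with $\lambda\in\{0,1\}$.
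\item In the IMDP semantics, polynomial time suffices for any system of strict and non-strict linear inequalities on the probabilities of a fixed number of such conditions, or of any number of absorbing targets (Theorem~\ref{thm:imdp}). In the UMC semantics these problems are NP-complete (Proposition~\ref{prop:np}).
\item Consider the distribution of the set of states visited infinitely often. Randomised finite-memory schedulers produce exactly the convex combinations of the distributions produced by memoryless schedulers (Proposition~\ref{prop:finite}). This implies the conjecture, and its analogue for all conditions and bounds in the first item.
\end{itemize}
The results also hold when the distributions available in each state are described by strict and non-strict rational linear inequalities, possibly with auxiliary variables. Open $\ell_1$-balls are an example.

The main difficulty is that a scheduler can approach an excluded endpoint so quickly that, with positive probability, the corresponding transition is never taken. Expected numbers of visits are then infinite, and the behaviour in the limit is that of a distribution the scheduler is not allowed to use. We nevertheless describe the achievable outcomes \emph{exactly} by finite flows. A flow may come to rest in an end component of the closed model, provided that it passes through every state of that component in a way that respects the strict inequalities. To realise such a flow, we take a process that switches to forbidden distributions at a random time, and we hide the switch. No finite sequence of states reveals that the switch has happened, so the conditional distribution of the next state always satisfies the strict inequalities.

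Section~\ref{sec:model} introduces the model and its flows. Sections~\ref{sec:umc} and~\ref{sec:imdp} treat the UMC and IMDP semantics. Proofs of the lemmas and propositions are collected in the appendix.

{\sl Related work.}
Open IMCs were introduced by Chakraborty and Katoen \cite{CK15}, who analyse them by passing to closed intervals. Model checking of closed IMCs was studied in \cite{SVA06,CSH08}, polynomial-time algorithms for reachability were given in \cite{CHK13,PLSS13}, and $\omega$-regular properties are considered in \cite{DC18,KMW22}. Apart from \cite{Spr18,Spr23}, the closest result is that of Asadi et al.\ \cite[Theorem~7]{ACG26}. They compute in polynomial time the optimal probability of one parity condition when each state has a \emph{closed}, linearly defined set of distributions. In that setting the optimum is attained by a memoryless scheduler, whereas in $\cO_2$ it is neither attained nor approached by memoryless schedulers. Games between a controller and the uncertainty are studied in \cite{ACG25,ACG26,BPS26}; we do not treat games.

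Several of our tools are known. End components and their computation for Streett conditions go back to \cite{deAlf97}. Linear programs over flows are used for multi-objective MDPs in \cite{EKVY08}, together with two-phase schedulers in \cite{BBCFK14}, and with linear uncertainty constraints in \cite{ACG26}. Replacing memory by randomisation inside end components follows \cite{CAH04}. Conditioning away a hidden random choice is the idea of Kuhn's theorem \cite{Kuhn53}. Repeatedly discarding variables that vanish in all solutions is familiar from Horn linear constraints \cite{JB98} and continuous Petri nets \cite{FH15}. Our contribution is the exact description of the outcomes when the sets of distributions are not closed, and the algorithms that this description yields.

\section{Open Interval Markov Chains}\label{sec:model}

\subsubsection{Preliminaries.}
Let $S$ be a finite set. For $u\in\mathbb{R}_{\ge0}^S$ and $X\subseteq S$, we write $u(X)=\sum_{s\in X}u(s)$, $|u|=u(S)$ and $\supp(u)=\{s\mid u(s)>0\}$. The set $\Dist(S)$ of \emph{distributions} consists of those $u$ with $|u|=1$. The expression $[s=t]$ is $1$ if $s=t$ and $0$ otherwise. We use the standard notions of discrete-time Markov chain (DTMC), Markov decision process (MDP) and bottom strongly connected component (BSCC) \cite{BK08}.

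A \emph{mixed system} is a finite system of strict and non-strict linear inequalities with rational coefficients, written in binary. In polynomial time we can decide whether a mixed system has a solution and, if so, find a rational one: add a common slack $\varepsilon\in[0,1]$ to the strict inequalities and maximise it by linear programming \cite{Sch86}.

\subsubsection{Syntax.}
An \emph{open IMC} is a pair $(S,\delta)$, where $S$ is a finite set of states and each $\delta(s,t)\subseteq[0,1]$ is an open, half-open or closed interval with rational endpoints. An \emph{assignment} for $s$ is a distribution $\mu$ with $\mu(t)\in\delta(s,t)$ for all $t$. We write $K(s)$ for the set of assignments for $s$.

We work with a more general model. An \emph{open linear chain} $\cO=(S,K)$ specifies the assignments for each state by a mixed system:
\[
K(s)=\{\mu\in\Dist(S)\mid \exists w\,.\;A_s(\mu,w)\le b_s\ \wedge\ A'_s(\mu,w)<b'_s\}.
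\]
Here $w$ is a real vector, $A_s$ and $A'_s$ are linear maps, and the inequalities hold coordinatewise. We assume that every $K(s)$ is non-empty. The size of $\cO$ is the total size of these systems. An open IMC is an open linear chain with one inequality per endpoint. A state $t$ is \emph{absorbing} if its only assignment gives probability $1$ to $t$.

Replacing $<$ by $\le$ defines a polytope $\overline K(s)\supseteq K(s)$. A vector $u\in\mathbb{R}^S_{\ge0}$ is \emph{admissible} for $s$ if $u\neq0$ and $u/|u|\in K(s)$. It is \emph{weakly admissible} for $s$ if $u=0$ or $u/|u|\in\overline K(s)$. By taking convex combinations of the witnesses $w$, we obtain:
\begin{quote}
(M) The sum of an admissible and a weakly admissible vector for $s$ is admissible for $s$.
\end{quote}

\subsubsection{Semantics.}
The \emph{UMC semantics} $[\cO]_\U$ is the set of DTMCs $(S,\mathbf P)$ with $\mathbf P(s,\cdot)\in K(s)$ for all $s$. The \emph{IMDP semantics} is the MDP in which $K(s)$ is the set of distributions available in $s$. A \emph{scheduler} maps each finite path $s_0\mu_0\cdots\mu_{n-1}s_n$ of this MDP to a finitely supported distribution on $K(s_n)$. It is \emph{pure} if it always selects a single assignment. We write $\Pr^\cD_s$ and $\Pr^\sigma_s$ for the probability measures of a DTMC $\cD$ and a scheduler $\sigma$ started in $s$.

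A scheduler has \emph{finite range} if it uses only finitely many assignments altogether. A \emph{finite-memory} scheduler has finitely many modes and a random initial mode. At each step it draws an assignment and a new mode from a finitely supported distribution that depends on the current state and mode. Conditioning on the path turns it into a scheduler in the above sense, of finite range. It is \emph{memoryless} if it has one mode. Since each $K(s)$ is convex, memoryless schedulers generate the same processes on states as the DTMCs in $[\cO]_\U$.

\subsubsection{Conditions and queries.}
Let $\Inf$ denote the set of states that a path visits infinitely often. A \emph{Streett condition} is a list of pairs $(L,R)$ of sets of states. A non-empty set $C$ satisfies it if, for each pair, $C\cap L=\emptyset$ or $C\cap R\ne\emptyset$. A \emph{Rabin condition} is the negation of a Streett condition. A path satisfies a condition if $\Inf$ does. B\"uchi and parity conditions are Streett conditions of polynomial size. The event $\Reach(T)$ of reaching a set $T$ of absorbing states is described by the pair $(S,T)$. A single target set can always be made absorbing.

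Fix an initial state $\iota$. The \emph{limit distribution} of a DTMC or scheduler is the distribution $\pi$ on non-empty subsets of $S$ given by $\pi(C)=\Pr_\iota(\Inf=C)$.

A \emph{query} consists of \emph{rows} $(\Phi_1,v_1),\dots,(\Phi_m,v_m)$, where $\Phi_j$ is a Streett condition and $v_j\in\mathbb{Q}^k$, and a set $G\subseteq\mathbb{R}^k$ given by a mixed system. We assume that every non-empty $C\subseteq S$ satisfies some $\Phi_j$, and that all rows satisfied by $C$ carry the same vector, denoted by $f(C)$. The \emph{outcome} of $\pi$ is $\sum_C\pi(C)f(C)$, and $\pi$ \emph{satisfies} the query if its outcome is in $G$. We use three kinds of query.
\begin{enumerate}
\item[(Q1)] For a Streett condition $\Phi$ with $d$ pairs, take the row $(\Phi,1)$. For each pair $(L,R)$ of $\Phi$, add a row with condition $(S,L),(R,\emptyset)$ and value $0$. The outcome is the probability of $\Phi$. Exchanging $0$ and $1$ treats Rabin conditions.
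\item[(Q2)] For $k$ Streett or Rabin conditions with at most $d$ pairs each, select one row of (Q1) for each condition, and concatenate the lists and the values. Doing so in all ways gives at most $(d+1)^k$ rows. The outcome is the vector of the $k$ probabilities.
\item[(Q3)] For sets $T_1,\dots,T_k$ of absorbing states with union $T=\{t_1,\dots,t_r\}$, let row $j$ have condition $(S,\{t_j\}),(\{t_1,\dots,t_{j-1}\},\emptyset)$, and let its vector indicate which $T_i$ contain $t_j$. Add a row with condition $(T,\emptyset)$ and vector $0$. The outcome is the vector of the probabilities of $\Reach(T_i)$.
\end{enumerate}

\subsubsection{Components.}
Put $K^\U=K$ and $K^\I=\overline K$, and let $\star\in\{\U,\I\}$. For $s\in X\subseteq S$, define
\begin{align*}
K^\star(s,X)&=\{\mu\in K^\star(s)\mid\supp(\mu)\subseteq X\},\\
E^\star(X)&=\{(s,t)\in X\times X\mid\mu(t)>0\text{ for some }\mu\in K^\star(s,X)\}.
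\end{align*}
A non-empty set $C$ is a \emph{$\star$-component} if $K^\star(s,C)\neq\emptyset$ for all $s\in C$ and the graph $(C,E^\star(C))$ is strongly connected. The $\I$-components are the end components of the closed model, and play the role of the IMC-level end components of \cite{Spr18}.

For a $\star$-component $C$ and $s\in C$, convexity lets us fix $z^C_s\in K^\star(s,C)$ that gives positive probability to every $t$ with $(s,t)\in E^\star(C)$. These distributions are the rows of an irreducible stochastic matrix $z^C$ on $C$. Given $C$, we can compute $z^C$ in polynomial time by solving one mixed system per pair of states and averaging.

\begin{lemma}\label{lem:comp}
Under any scheduler, $\Inf$ is almost surely an $\I$-component. Under a scheduler of finite range, it is almost surely a $\U$-component.
\end{lemma}

\subsubsection{Flows.}
Consider vectors $x_s\in\mathbb{R}_{\ge0}^S$ for $s\in S$, and numbers $y(s,C)\ge0$ for $\star$-components $C$ and $s\in C$. Informally, $x_s(t)$ is the mass that moves from $s$ to $t$, and $y(s,C)$ is the mass that decides in $s$ to remain in $C$. Write $y(s)=\sum_Cy(s,C)$ and $\pi_y(C)=\sum_sy(s,C)$, with $\pi_y(C)=0$ if $C$ is not a $\star$-component. A state $s$ is \emph{active} if $x_s\neq0$, and a component $C$ is \emph{used} if $\pi_y(C)>0$. We call $(x,y)$ a \emph{$\star$-flow} if:
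\begin{enumerate}
\item[(F1)] $|x_s|+y(s)=[s=\iota]+\sum_{t\in S}x_t(s)$ for every state $s$;
\item[(F2)] $x_s$ is admissible for $s$ whenever $s$ is active;
\item[(F3)] every state of a used component is active.
\end{enumerate}
Summing (F1) over $S$ shows that $\pi_y$ is a distribution. A flow satisfies a query if $\pi_y$ does.

\begin{example}
In $\cO_2$, the set $C=\{s_0,s_1\}$ is an $\I$-component but not a $\U$-component. With $\iota=s_0$, the choice $x=0$ and $y(s_0,C)=1$ satisfies (F1) and (F2). No scheduler has this limit distribution, because each visit to $s_1$ loses some probability to $s_2$. Condition (F3) rules out this choice.
\end{example}

\begin{lemma}\label{lem:toflow}
The limit distribution of any scheduler equals $\pi_y$ for some $\I$-flow $(x,y)$. That of a scheduler of finite range equals $\pi_y$ for some $\U$-flow $(x,y)$.
\end{lemma}

A flow is \emph{normal} if it has two further properties. First, its active states are exactly the states reachable from $\iota$ along pairs $(s,t)$ with $x_s(t)>0$. Second, $\supp(z^C_s)\subseteq\supp(x_s)$ for every used $C$ and every $s\in C$. For an active state $s$ of a normal flow, let
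\[
a_s=x_s/|x_s|,\qquad\kappa(s)=|x_s|+y(s).
\]
The \emph{two-phase process} of a normal flow starts in state $\iota$ and mode $\bot$. When it is in state $s$ and mode $\bot$, it first switches permanently to mode $C$ with probability $y(s,C)/\kappa(s)$, or keeps mode $\bot$ with probability $|x_s|/\kappa(s)$. The next state is then drawn from $a_s$ if the mode is $\bot$, and from $z^C_s$ if the mode is $C$. For an $\I$-flow this process need not be a scheduler, since $z_s^C$ may lie outside $K(s)$.

\begin{lemma}\label{lem:normal}
\begin{enumerate}
\item Every $\star$-flow can be made normal without changing $y$. For a rational flow given by its non-zero entries, this takes polynomial time.
\item The two-phase process of a normal flow switches to mode $C$ in state $s$ with total probability $y(s,C)$. Its limit distribution is $\pi_y$.
\end{enumerate}
\end{lemma}

\section{Quantitative Verification: UMC semantics}\label{sec:umc}

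For a condition $\Phi$, a number $\lambda$ and a comparison $\bowtie$, define:
\begin{itemize}
\item $S^{\bowtie\lambda,\U}_\exists=\{s\in S\mid\exists\cD\in[\cO]_\U\,.\,\Pr^\cD_s(\Phi)\bowtie\lambda\}$;
\item $S^{\bowtie\lambda,\U}_\forall=\{s\in S\mid\forall\cD\in[\cO]_\U\,.\,\Pr^\cD_s(\Phi)\bowtie\lambda\}$.
\end{itemize}

\begin{theorem}\label{thm:umc}
Given an open linear chain $\cO$, a Streett or Rabin condition $\Phi$ on its states, a rational $\lambda$ and ${\bowtie}\in\{<,\le,\ge,>\}$, the following can be done in polynomial time.
\begin{enumerate}
\item Compute $S^{\bowtie\lambda,\U}_\exists$ and $S^{\bowtie\lambda,\U}_\forall$, and a witnessing DTMC for each state of the former set.
\item For each state $s$, compute the supremum and infimum of $\Pr^\cD_s(\Phi)$ over $\cD\in[\cO]_\U$, which are rational, and decide whether they are attained.
\end{enumerate}
\end{theorem}

We first reduce these problems to the search for a $\U$-flow. We then give an algorithm for flows of either kind, which is used again in Section~\ref{sec:imdp}.

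\subsubsection{From flows to DTMCs.}
A flow can leave part of its mass in a component and send the rest onwards, which a DTMC cannot do. For a single linear objective this gives no advantage.

\begin{lemma}\label{lem:extract}
For every $\U$-flow $(x,y)$ there is a finite set $\mathbb D\subseteq[\cO]_\U$ with the following property. For every real function $g$ on the non-empty subsets of $S$, some $\cD\in\mathbb D$ has a limit distribution $\pi_\cD$ with
\[
\sum_C\pi_\cD(C)g(C)\ \ge\ \sum_C\pi_y(C)g(C).
\]
If the flow is rational and given by its non-zero entries, and $g$ is given by the rows of a query, then $\cD$ can be computed in polynomial time.
\end{lemma}

\begin{proposition}\label{prop:finite}
For a distribution $\pi$ on the non-empty subsets of $S$, the following are equivalent:
\begin{enumerate}
\item $\pi$ is a convex combination of limit distributions of DTMCs in $[\cO]_\U$;
\item $\pi$ is the limit distribution of a finite-memory scheduler;
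\item $\pi$ is the limit distribution of a scheduler of finite range;
\item $\pi=\pi_y$ for some $\U$-flow $(x,y)$.
\end{enumerate}
\end{proposition}

If a convex combination lies in an open or closed half-space, then so does one of the points being combined. Hence, for ${\bowtie}\in\{<,\le,\ge,>\}$, a bound $\Pr_\iota(\Phi)\bowtie\lambda$ that is met by a scheduler of finite range is also met by a memoryless scheduler. For finite-memory schedulers and the bound $\Pr_\iota(\Reach(T))<1$, this is the conjecture of \cite{Spr18}. Even unbounded memory is of no use for such bounds, unless the scheduler employs infinitely many assignments.

\subsubsection{Computation of components.}
For $V\subseteq S$ and a Streett condition $\Phi$, let $W^\star(V,\Phi)$ be the union of the $\star$-components that are contained in $V$ and satisfy $\Phi$.

\begin{lemma}\label{lem:streett}
In polynomial time we can compute a partition of $W^\star(V,\Phi)$ into $\star$-components that satisfy $\Phi$.
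\end{lemma}

\subsubsection{Computation of flows.}
There may be exponentially many components, and conditions (F2) and (F3) are implications rather than inequalities. We handle both difficulties by maintaining a set $V$ of states that are still allowed to be active.

Fix a query. The mixed system $\cL^\star(V)$ has variables $x_s\in\mathbb{R}^S_{\ge0}$, $w_s$ and $\varepsilon_s$ for $s\in V$, and variables $\eta(s,j)\ge0$ for $1\le j\le m$ and $s\in W^\star(V,\Phi_j)$. All other $x_s$ and $\eta(s,j)$ stand for $0$. The constraints are:
\begin{align*}
&\textstyle|x_s|+\sum_j\eta(s,j)=[s=\iota]+\sum_tx_t(s)&&(s\in S),\\
&A_s(x_s,w_s)\le|x_s|\,b_s,\qquad A'_s(x_s,w_s)+\varepsilon_s\mathbf 1\le|x_s|\,b'_s&&(s\in V),\\
&0\le\varepsilon_s\le|x_s|&&(s\in V),\\
&\textstyle\sum_{s,j}\eta(s,j)\,v_j\in G.
\end{align*}
Here $\mathbf 1$ is the all-ones vector. A positive slack $\varepsilon_s$ certifies that $x_s$ is admissible for $s$. The algorithm starts with $V=S$ and repeats the following steps.
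\begin{enumerate}
\item If $\cL^\star(V)$ has no solution, reject.
\item Compute $V'=\{s\in V\mid\cL^\star(V)\text{ has a solution with }\varepsilon_s>0\}$.
\item If $V'=V$, accept. Otherwise replace $V$ by $V'$.
\end{enumerate}

\begin{proposition}\label{prop:algo}
For $\star\in\{\U,\I\}$, the algorithm runs in polynomial time, and accepts if and only if some $\star$-flow satisfies the query. In that case we can compute in polynomial time a rational such flow. We can also compute in polynomial time the supremum, over all such flows, of a given rational linear function of the outcome; this supremum is rational.
\end{proposition}

\begin{example}
Take $\star=\I$, and ask whether $\cO_2$ can visit $s_1$ infinitely often with probability $1$ from $s_0$. The system $\cL^\I(S)$ has solutions, but all of them have $x_{s_1}(s_2)=0$ and hence $\varepsilon_{s_1}=0$. The first round therefore removes $s_1$. No remaining component contains $s_1$, and the second round rejects.
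\end{example}

\subsubsection{Computation of $S^{\bowtie\lambda,\U}_\exists$ and $S^{\bowtie\lambda,\U}_\forall$.}
Take the query (Q1) with $G=\{p\mid p\bowtie\lambda\}$. By Proposition~\ref{prop:finite} and the observation after it, $\iota\in S^{\bowtie\lambda,\U}_\exists$ if and only if some $\U$-flow satisfies this query. We decide this for each $\iota$ by Proposition~\ref{prop:algo}, and obtain a DTMC from Lemma~\ref{lem:extract} with $g=f$ or $g=-f$. The set $S^{\bowtie\lambda,\U}_\forall$ is the complement of the existential set for the negated comparison.

By Proposition~\ref{prop:finite}, the supremum and infimum over DTMCs equal those over $\U$-flows. Proposition~\ref{prop:algo} computes them with $G=\mathbb{R}$. Attainment is then a non-strict comparison with the computed value. This proves Theorem~\ref{thm:umc}.

\subsubsection{General queries.}
Unless $\mathrm P=\mathrm{NP}$, Theorem~\ref{thm:umc} does not extend to all queries. The obstacle is the choice of which transitions receive probability $0$.

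\begin{proposition}\label{prop:np}
Deciding whether some DTMC in $[\cO]_\U$ satisfies a query is NP-complete. It is NP-hard already for closed IMCs and the query $\Pr_\iota(\Reach(T))=\lambda$. The problem is solvable in polynomial time if, for each state, all assignments have the same support. This includes open IMCs in which $[0,0]$ is the only interval containing $0$.
\end{proposition}

\section{Quantitative Verification: IMDP semantics}\label{sec:imdp}

We now let $\sigma$ range over all schedulers, and define:
\begin{itemize}
\item $S^{\bowtie\lambda,\I}_\exists=\{s\in S\mid\exists\sigma\,.\,\Pr^\sigma_s(\Phi)\bowtie\lambda\}$;
\item $S^{\bowtie\lambda,\I}_\forall=\{s\in S\mid\forall\sigma\,.\,\Pr^\sigma_s(\Phi)\bowtie\lambda\}$.
\end{itemize}

\begin{theorem}\label{thm:imdp}
Given an open linear chain, an initial state and a query, we can decide in polynomial time whether some scheduler satisfies the query. If so, we can in polynomial time compute a description of a pure such scheduler, compute the supremum of a given rational linear function of the outcome over all such schedulers, and decide whether it is attained. In particular:
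\begin{enumerate}
\item For a Streett or Rabin condition, a rational $\lambda$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$, the sets $S^{\bowtie\lambda,\I}_\exists$ and $S^{\bowtie\lambda,\I}_\forall$ can be computed in polynomial time.
\item For $k$ Streett or Rabin conditions with at most $d$ pairs each, we can decide whether some scheduler satisfies a mixed system on their probabilities, in time polynomial in the input size and $(d+1)^k$.
\item For the probabilities of reaching any number of sets of absorbing states, the same problem is decidable in polynomial time.
\end{enumerate}
\end{theorem}

\subsubsection{From flows to schedulers.}
What remains is to realise an $\I$-flow exactly, using only permitted assignments. Consider the two-phase process of a normal $\I$-flow, and a sequence of states $h=s_0\cdots s_n$ that it generates with positive probability. For a mode $M$, let $q_M(h)$ be the probability that the process begins with $h$ and has mode $M$ when it leaves $s_n$. Define
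\begin{equation}\label{eq:sigma}
\sigma(h)=\frac{q_\bot(h)\,a_{s_n}+\sum_{C}q_C(h)\,z^C_{s_n}}{q_\bot(h)+\sum_{C}q_C(h)},
\end{equation}
where $C$ ranges over the used components containing $s_n$. On other sequences, let $\sigma$ select an arbitrary assignment.

\begin{lemma}\label{lem:hide}
For every such $h$ we have $q_\bot(h)>0$ and $\sigma(h)\in K(s_n)$. Thus $\sigma$ is a pure scheduler, and its limit distribution is $\pi_y$. For a rational flow, $\sigma(h)$ can be computed in time polynomial in $n$ and the sizes of the flow and of $\cO$.
\end{lemma}

\begin{example}
In $\cO_1$ with $\iota=s_0$, put $x_{s_0}(s_0)=x_{s_0}(s_1)=\frac12$, $x_{s_1}(s_1)=1$ and $y(s_0,\{s_0\})=y(s_1,\{s_1\})=\frac12$. This is a normal $\I$-flow. In mode $\{s_0\}$ its two-phase process gives the forbidden probability $0$ to the transition to $s_1$. The scheduler \eqref{eq:sigma} instead gives that transition probability $2/(3^i+3)\in(0,1)$ at the $i$-th attempt. It enters $s_1$ at step $i$ with probability $3^{-i}$, and so reaches $s_1$ with probability exactly $\frac12$.
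\end{example}

\subsubsection{Computation of $S^{\bowtie\lambda,\I}_\exists$ and $S^{\bowtie\lambda,\I}_\forall$, and general queries.}
Lemmas~\ref{lem:toflow}, \ref{lem:normal} and~\ref{lem:hide} give the following characterisation.

\begin{corollary}\label{cor:char}
The limit distributions of schedulers are exactly the distributions $\pi_y$ of $\I$-flows, and each is obtained by a pure scheduler.
\end{corollary}

Proposition~\ref{prop:algo} with $\star=\I$ therefore decides the query and computes the supremum. The flow that it returns, once made normal, describes the scheduler \eqref{eq:sigma}. To decide attainment, we add to $G$ the inequality stating that the linear function is at least its supremum.

Items 1--3 follow by using (Q1)--(Q3). For inequalities, the universal sets are obtained by complementation, and $S^{=\lambda,\I}_\forall=S^{\le\lambda,\I}_\forall\cap S^{\ge\lambda,\I}_\forall$. This proves Theorem~\ref{thm:imdp}.

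\begin{remark}
The product of an open linear chain with a deterministic automaton reading its states is an open linear chain, and the two have corresponding schedulers. Theorem~\ref{thm:imdp} therefore gives polynomial time for a fixed number of properties presented as deterministic Streett, Rabin or parity automata. This argument does not apply to the UMC semantics, because a DTMC of the product may let its probabilities depend on the state of the automaton.
\end{remark}

Unless $\mathrm P=\mathrm{NP}$, the dependence on $k$ in item~2 cannot be made polynomial.

\begin{proposition}\label{prop:manyk}
Given a closed IMC, an initial state, a list of B\"uchi conditions and a mixed system on their probabilities, it is NP-hard to decide whether some scheduler satisfies the system.
\end{proposition}

\subsubsection{Comparison of the two semantics.}
The semantics agree on lower bounds for absorbing targets, including on the question of attainment.

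\begin{proposition}\label{prop:lower}
For every initial state and scheduler, some DTMC in $[\cO]_\U$ reaches each absorbing state with at least the same probability. Hence a conjunction of strict and non-strict lower bounds on probabilities of reaching sets of absorbing states is satisfiable in the UMC semantics if and only if it is satisfiable in the IMDP semantics. For rational bounds this is decidable in polynomial time.
\end{proposition}

\section{Conclusion}

For one lower or upper bound on the probability of a Streett or Rabin condition on states, open IMCs can be verified exactly in polynomial time under both semantics. The two algorithms differ only in their components: those of the open model describe finite-memory schedulers, and those of the closed model describe arbitrary schedulers. For systems of bounds on a fixed number of conditions, the IMDP problem remains polynomial while the UMC problem is NP-complete.

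Our algorithms solve linear programs, so the simpler procedures of \cite{Spr18} remain preferable for qualitative reachability. Lemmas~\ref{lem:comp} and~\ref{lem:toflow} use the fact that each $\overline K(s)$ is a polytope, and we do not treat curved sets of distributions. Exact thresholds for games with open intervals, and for expected rewards, are natural next questions.

\section{Appendix}

\subsection{Proofs from Section~\ref{sec:model}}

For a fixed scheduler, let $X_n$ be the state at time $n$ and $\mu_n$ the assignment chosen there. Let $\mathcal F_n$ be generated by $X_0,\mu_0,\dots,X_n,\mu_n$, so that $\Pr(X_{n+1}=t\mid\mathcal F_n)=\mu_n(t)$.

\subsubsection{Proof of Lemma~\ref{lem:comp}.}
We use L\'evy's extension of the Borel--Cantelli lemmas \cite[Section~12.15]{Wil91}: if $B_n\in\mathcal F_{n+1}$ for all $n$, then, almost surely, infinitely many $B_n$ occur if and only if $\sum_n\Pr(B_n\mid\mathcal F_n)=\infty$. Apply it to the events $X_{n+1}\notin C$ for each $C\subseteq S$, and to the events $(X_n,X_{n+1})=(s,t)$ for each pair of states. Fix a path outside these finitely many null sets, and let $C=\Inf$. Then
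\begin{equation}\label{eq:leak}
\sum_n\mu_n(S\setminus C)<\infty .
\end{equation}
The transitions taken infinitely often form a strongly connected graph on $C$. It therefore suffices to show that they belong to $E^\star(C)$, and that $K^\star(s,C)\ne\emptyset$ for all $s\in C$.

Let $s\in C$. By \eqref{eq:leak}, $\mu_n(S\setminus C)$ tends to $0$ along the visits to $s$. Since $\overline K(s)$ is compact, $K^\I(s,C)\neq\emptyset$. Now let $t\in C$ with $(s,t)\notin E^\I(C)$. Every vertex $\nu$ of $\overline K(s)$ with $\nu(S\setminus C)=0$ has $\nu(t)=0$. There are finitely many vertices, so for some constant $c$ the inequality $\nu(t)\le c\,\nu(S\setminus C)$ holds at all of them, and hence on all of $\overline K(s)$. By \eqref{eq:leak}, the sum $\sum_n[X_n=s]\,\mu_n(t)$ is finite. Thus $(s,t)$ is taken finitely often, and $C$ is an $\I$-component.

If the scheduler has finite range, the terms of \eqref{eq:leak} take finitely many values, and so are eventually $0$. For all large $n$ we then have $\mu_n\in K^\U(X_n,C)$ and $(X_n,X_{n+1})\in E^\U(C)$. Hence $C$ is a $\U$-component. \qed

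\subsubsection{Proof of Lemma~\ref{lem:toflow}.}
Let $\star=\I$ for the first claim and $\star=\U$ for the second. Let $\pi$ be the limit distribution, let $\mathcal C=\{C\mid\pi(C)>0\}$, and let $V$ be the set of states visited with positive probability. By Lemma~\ref{lem:comp}, the members of $\mathcal C$ are $\star$-components. They are contained in $V$. Define
\[
p_n(s)=\Pr(X_n=s),\qquad u^n_s(t)=\Pr(X_n=s,\ X_{n+1}=t).
\]
If $p_n(s)=0$, then $u^n_s=0$. Otherwise $u^n_s/p_n(s)$ is a finite convex combination of assignments for $s$, so $u^n_s$ is admissible for $s$. In both cases,
\begin{equation}\label{eq:tele}
|u^n_s|-\sum_tu^n_t(s)=p_n(s)-p_{n+1}(s).
\end{equation}
Choose $N$ such that every $s\in V$ has $p_n(s)>0$ for some $n<N$. We keep the first $N$ steps, and replace the remaining ones by finite, weakly admissible vectors.

Let $\mathcal P$ be the set of pairs $(x,y)$ in which $x_s$ is weakly admissible for $s\in V$, $x_s=0$ for $s\notin V$, and $y$ consists of non-negative numbers $y(s,C)$ for $s\in C\in\mathcal C$. As each $\overline K(s)$ is a polytope, $\mathcal P$ is a finitely generated cone. Consider the linear map
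\[
\Lambda(x,y)=\Bigl(\bigl(|x_s|+y(s)-\textstyle\sum_tx_t(s)\bigr)_{s\in S},\ \bigl(\pi_y(C)\bigr)_{C\in\mathcal C}\Bigr).
\]
The image $\Lambda(\mathcal P)$ is a finitely generated cone, and is therefore closed \cite{Sch86}.

For $M>N$, put $x^M=\sum_{n=N}^{M-1}u^n$ and $y^M(s,C)=\Pr(X_M=s,\ \Inf=C)$ for $s\in C\in\mathcal C$. Then $(x^M,y^M)\in\mathcal P$. By \eqref{eq:tele}, the coordinates of $\Lambda(x^M,y^M)$ are
\[
p_N(s)-\Pr(X_M=s,\ s\notin\Inf)\quad\text{and}\quad\pi(C)-\Pr(\Inf=C,\ X_M\notin C).
\]
The subtracted terms are at most $\Pr(X_M\notin\Inf)$. This tends to $0$, since every path eventually stays in its set $\Inf$. By closedness, some $(x',y)\in\mathcal P$ has $\Lambda(x',y)=(p_N,\pi)$.

Let $x=x'+\sum_{n<N}u^n$, and extend $y$ by zero to all $\star$-components. By \eqref{eq:tele}, $\Lambda(x,y)=(p_0,\pi)$, which gives (F1) and $\pi_y=\pi$. For $s\notin V$ we have $x_s=0$. For $s\in V$, the choice of $N$ and property (M) show that $x_s$ is admissible. Hence (F2) holds and the active states are those of $V$, which also gives (F3). \qed

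\subsubsection{Proof of Lemma~\ref{lem:normal}.}
{\sl Part 1.}
For each used component $C$, let $\nu^C$ be the stationary distribution of $z^C$. It is positive on $C$. Add $\nu^C(s)z^C_s$ to $x_s$ for every $s\in C$. Stationarity shows that (F1) is preserved. The states of $C$ were active by (F3), so (M) shows that (F2) is preserved. After these additions, $\supp(z^C_s)\subseteq\supp(x_s)$ for all used $C$ and $s\in C$.

Let $R$ be the set of states now reachable from $\iota$ along pairs with $x_s(t)>0$. For $s\in R$, (F1) gives $|x_s|+y(s)>0$. If $y(s)>0$, then $s$ is active by (F3). Thus all states of $R$ are active. No mass moves from $R$ to $S\setminus R$, so summing (F1) over $S\setminus R$ gives
\[
\sum_{s\notin R}\bigl(x_s(R)+y(s)\bigr)=0 .
\]
Hence $y(s)=0$ and $x_s(R)=0$ for $s\notin R$. Every used component therefore meets $R$, and is contained in $R$ because $z^C$ is irreducible. Setting $x_s=0$ for $s\notin R$ now preserves (F1)--(F3) and gives a normal flow. The construction uses only the matrices $z^C$, linear equations and graph reachability, and takes polynomial time.

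{\sl Part 2.}
Let $R$ be the set of active states. Define a matrix $Q$ on $R$ by $Q(s,t)=x_s(t)/\kappa(s)$, and let $e$ be the unit row vector of $\iota$. The process arrives in $s$ at time $i$ in mode $\bot$ with probability $(eQ^i)(s)$. Condition (F1) says that $\kappa=e+\kappa Q$. Hence, for every $r$,
\[
\kappa=\sum_{i<r}eQ^i+\kappa Q^r .
\]
In particular $\sum_ieQ^i$ converges. For $s\in R$, choose $j$ with $Q^j(\iota,s)>0$. Then $Q^j(\iota,s)\,Q^r(s,t)\le Q^{j+r}(\iota,t)$, and the right-hand side tends to $0$ as $r\to\infty$. So $Q^r\to0$, and $\kappa=\sum_ieQ^i$.

The probability of switching to $C$ in $s$ is therefore $\kappa(s)\cdot y(s,C)/\kappa(s)=y(s,C)$. These probabilities sum to $1$. After a switch to $C$, the process follows the irreducible matrix $z^C$, and so $\Inf=C$ almost surely. \qed

\subsection{Proofs from Section~\ref{sec:umc}}

\subsubsection{Proof of Lemma~\ref{lem:extract}.}
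Make the flow normal, and let $R$ be its set of active states. Fix one assignment for each state outside $R$. Let $\mathbb D$ consist of the DTMCs that use these fixed assignments outside $R$, and that use in each $s\in R$ either $a_s$ or $z^C_s$ for a used $C$ containing $s$. This set is finite. It is contained in $[\cO]_\U$ because the used components are $\U$-components.

Given $g$, we may apply an increasing affine map and assume that $0\le g\le1$. Form a finite MDP on $R$ and two new absorbing states, $\mathit{win}$ and $\mathit{lose}$. A state $s\in R$ has the action $a_s$. For each used $C$ containing $s$, it also has the action $z^C_s$, and an action $\mathit{stop}_C$ that leads to $\mathit{win}$ with probability $g(C)$ and to $\mathit{lose}$ otherwise.

Let $u(s)$ be the maximum probability of reaching $\mathit{win}$ from $s$. In a finite MDP, one pure memoryless scheduler $\tau$ attains these maxima from all states, and $u$ and $\tau$ are computable in polynomial time for rational data \cite[Section~10.6]{BK08}. Following the two-phase process, with $\mathit{stop}_C$ in place of a switch to $C$, shows by Lemma~\ref{lem:normal} that
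\begin{equation}\label{eq:ulow}
u(\iota)\ge\sum_C\pi_y(C)g(C).
\end{equation}

On a used component $C$ we have $u(s)\ge\sum_tz^C_s(t)u(t)$. The states of $C$ at which $u$ is smallest thus form a set closed under $z^C$. By irreducibility, $u$ is constant on $C$. Call $C$ \emph{tight} if this constant is $g(C)$. Let $C_1,\dots,C_r$ be the tight components and let $Y$ be their union. If $\tau$ selects $\mathit{stop}_C$ in $s$, then $u(s)=g(C)$, so $s\in Y$.

For $s\in Y$, let $i(s)$ be the least $i$ with $s\in C_i$. Define $\cD\in\mathbb D$ by using $z_s^{C_{i(s)}}$ in $s\in Y$, and the action of $\tau$ in $s\in R\setminus Y$. A transition of $\cD$ from $s\in Y$ stays in $C_{i(s)}$. Hence $Y$ is closed in $\cD$. Moreover, along paths in $Y$ the value $u$ is constant and the index $i(\cdot)$ does not increase.

On a BSCC $B\subseteq Y$ of $\cD$ the index is therefore a constant $i$. Then $B$ is a subset of $C_i$ that is closed under $z^{C_i}$, so $B=C_i$. As $C_i$ is tight, almost every path of $\cD$ from $s\in Y$ has $g(\Inf)=u(s)$.

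Until the first visit to $Y$, the chain $\cD$ and the scheduler $\tau$ generate the same process from $\iota$. Let $\beta(s)$ be the probability that this first visit occurs in $s$. Since $\tau$ cannot reach $\mathit{win}$ without visiting $Y$, and since $g\ge0$,
\[
u(\iota)=\sum_{s\in Y}\beta(s)u(s)\le\sum_C\pi_\cD(C)g(C).
\]
Together with \eqref{eq:ulow}, this is the required inequality. For rational input, the MDP has polynomial size and each step takes polynomial time. \qed

\subsubsection{Proof of Proposition~\ref{prop:finite}.}
For $1\Rightarrow2$, let the random initial mode select one of the finitely many DTMCs, and follow that DTMC forever. The implication $2\Rightarrow3$ holds by definition, and $3\Rightarrow4$ is Lemma~\ref{lem:toflow}. For $4\Rightarrow1$, take the set $\mathbb D$ of Lemma~\ref{lem:extract}. If $\pi_y$ were outside the convex hull of the finite set $\{\pi_\cD\mid\cD\in\mathbb D\}$, some linear function would be strictly larger at $\pi_y$ than at every $\pi_\cD$. This contradicts the lemma. \qed

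\subsubsection{Proof of Lemma~\ref{lem:streett}.}
Apply the following recursive procedure to $X=V$. It does nothing when $X$ is empty.
\begin{enumerate}
\item Call $s\in X$ \emph{bad} if $K^\star(s,X)=\emptyset$, or if $s\in L$ for a pair $(L,R)$ of $\Phi$ with $R\cap X=\emptyset$. If there are bad states, recurse on the set of the remaining states.
\item Otherwise, if $(X,E^\star(X))$ is not strongly connected, recurse on each of its strongly connected components.
\item Otherwise, output $X$.
\end{enumerate}
The outputs are disjoint $\star$-components that lie in $V$ and satisfy $\Phi$. Conversely, let $C\subseteq X$ be a $\star$-component satisfying $\Phi$. No state $s$ of $C$ is bad: we have $\emptyset\neq K^\star(s,C)\subseteq K^\star(s,X)$, and $s\in L$ implies $R\cap C\neq\emptyset$. Since $E^\star(C)\subseteq E^\star(X)$, the set $C$ is not split in step~2. Hence $C$ is contained in an output.

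Each recursive call is on a proper subset, and the sets at any given depth are disjoint. There are thus at most $|S|^2$ calls on non-empty sets. Each call solves $O(|S|^2)$ mixed systems to find the bad states and $E^\star(X)$. \qed

\subsubsection{Proof of Proposition~\ref{prop:algo}.}
There are at most $|S|+1$ rounds. Each builds $\cL^\star(V)$ by Lemma~\ref{lem:streett} and solves at most $|S|+1$ mixed systems, whose coefficients are taken from the input. The running time is therefore polynomial. Call $\sum_{s,j}\eta(s,j)v_j$ the outcome of a solution.

{\sl Claim A. If a $\star$-flow satisfies the query and its active states lie in $V$, then $\cL^\star(V)$ has a solution with the same outcome and with $\varepsilon_s>0$ for all active $s$.}

By (F3), each used $C$ is contained in $V$. Choose a row $j(C)$ that $C$ satisfies, so that $C\subseteq W^\star(V,\Phi_{j(C)})$ and $v_{j(C)}=f(C)$. Keep $x$, and put $\eta(s,j)=\sum_{C:\,j(C)=j}y(s,C)$. For active $s$, let $w_s$ be $|x_s|$ times a witness for $x_s/|x_s|\in K(s)$, and let $\varepsilon_s>0$ be sufficiently small. For the other states of $V$, let $w_s=0$ and $\varepsilon_s=0$. All constraints hold.

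{\sl Claim B. A solution of $\cL^\star(V)$ with $\varepsilon_s>0$ for all $s\in V$ yields a $\star$-flow with the same outcome.}

For $s\in V$ we have $|x_s|\ge\varepsilon_s>0$, and $w_s/|x_s|$ witnesses $x_s/|x_s|\in K(s)$. So the active states are exactly those of $V$, and (F2) holds. Start with $y=0$. For each variable $\eta(s,j)$, add its value to $y(s,C)$, where $C$ is the component containing $s$ in the partition of $W^\star(V,\Phi_j)$ from Lemma~\ref{lem:streett}. Then (F1) holds. Condition (F3) holds because $C\subseteq V$, and the outcome is unchanged because $f(C)=v_j$.

{\sl Correctness.}
By Claim~A and induction, the active states of every flow satisfying the query belong to $V$ in every round. If such a flow exists, the algorithm thus never rejects, and so it accepts.

Conversely, suppose that it accepts with the set $V$. This set is non-empty, since the equation for $\iota$ in $\cL^\star(\emptyset)$ reads $0=1$. For each $s\in V$, take a rational solution with $\varepsilon_s>0$. The solution set is convex, so their average $\xi^*$ is a solution in which all slacks are positive. Claim~B turns $\xi^*$, in polynomial time, into a rational flow that satisfies the query and uses at most $m|S|$ components.

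{\sl The supremum.}
Keep the final $V$, and let $\overline\cL$ be $\cL^\star(V)$ with the strict inequalities of $G$ made non-strict. Its solutions satisfy $\sum_{s,j}\eta(s,j)=1$, so their outcomes are bounded. Linear programming gives the maximum of the linear function over $\overline\cL$, which is rational, and an optimal solution $\xi$. By Claim~A, no flow satisfying the query exceeds this maximum. For $0<\alpha\le1$, the point $\alpha\xi^*+(1-\alpha)\xi$ solves $\cL^\star(V)$ and has all slacks positive. Claim~B and the limit $\alpha\to0$ show that the maximum is the required supremum. \qed

\subsubsection{Proof of Proposition~\ref{prop:np}.}
{\sl Membership.}
Guess a set $E(s)\subseteq S$ for each state $s$. Check, by a mixed system, that some assignment for $s$ has support exactly $E(s)$. Let $B_1,\dots,B_r$ be the BSCCs of the resulting graph. If $\iota\in B_i$ for some $i$, accept if and only if $f(B_i)\in G$. Otherwise, let $Z$ be the set of states that are reachable from $\iota$ and lie in no BSCC. Accept if and only if the following mixed system, in variables $x_s$ and $w_s$ for $s\in Z$, has a solution:
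\begin{gather*}
x_s(t)>0\ \text{ for }t\in E(s),\qquad x_s(t)=0\ \text{ for }t\notin E(s),\\
A_s(x_s,w_s)\le|x_s|\,b_s,\qquad A'_s(x_s,w_s)<|x_s|\,b'_s,\\
|x_s|=[s=\iota]+\sum_{t\in Z}x_t(s),\qquad\sum_{i=1}^r\sum_{t\in Z}x_t(B_i)f(B_i)\in G.
\end{gather*}
Suppose that a DTMC in $[\cO]_\U$ has this graph and satisfies the query. The expected number of visits to each $s\in Z$ is finite and positive. Multiplying $\mathbf P(s,\cdot)$ and its witness by this number gives a solution.

Conversely, given a solution, put $\mathbf P(s,\cdot)=x_s/|x_s|$ on $Z$, and use assignments with the guessed supports elsewhere. The states of $Z$ are transient, so the balance equations for the numbers $|x_s|$ have a unique solution, namely the expected numbers of visits. Hence $\sum_{t\in Z}x_t(B_i)=\Pr_\iota(\Inf=B_i)$, and the DTMC satisfies the query. If each state has only one possible support, it can be computed from any assignment, and no guess is needed.

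{\sl Hardness.}
We reduce from Subset Sum. Let $c_1,\dots,c_n$ be positive integers with sum $c$, and let $b$ be the target sum. From $\iota$, move to a state $s_i$ with probability exactly $c_i/c$. Each $s_i$ has a self-loop and a transition to an absorbing state $t$, both labelled $[0,1]$. In any DTMC, $t$ is reached from $s_i$ with probability $0$ or $1$, and these values can be chosen independently. Thus $\Pr_\iota(\Reach(\{t\}))=b/c$ is possible if and only if some subfamily of the $c_i$ sums to $b$. \qed

\subsection{Proofs from Section~\ref{sec:imdp}}

\subsubsection{Proof of Lemma~\ref{lem:hide}.}
Let $h=s_0\cdots s_n$ have positive probability in the two-phase process. Each $s_{i+1}$ lies in the support of $a_{s_i}$, or of $z^C_{s_i}$ for a used $C$. By normality, $x_{s_i}(s_{i+1})>0$ in either case, and all states of $h$ are active. Therefore
\[
q_\bot(h)=\Bigl(\prod_{i<n}\frac{x_{s_i}(s_{i+1})}{\kappa(s_i)}\Bigr)\frac{|x_{s_n}|}{\kappa(s_n)}>0 .
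\]
The numerator of \eqref{eq:sigma} is thus an admissible vector plus weakly admissible vectors. By (M), $\sigma(h)\in K(s_n)$.

By construction, $\sigma(h)$ is the conditional distribution of the next state of the two-phase process given $h$. Induction on $n$ shows that the scheduler and the process give every finite sequence of states the same probability. They therefore induce the same measure on infinite sequences of states. By Lemma~\ref{lem:normal}, the limit distribution of $\sigma$ is $\pi_y$.

Finally, $q_C(h)$ is a sum over the at most $n+1$ possible switching times. Each term is a product of $O(n+1)$ rational numbers obtained from the flow and from $z^C$. This gives the bound on the running time. \qed

\subsubsection{Proof of Proposition~\ref{prop:manyk}.}
Take a CNF formula with variables $p_1,\dots,p_n$. The IMC has states $c_i$, $p_i$ and $\neg p_i$ for each $i$, and starts in $c_1$. From $c_i$ there are transitions labelled $[0,1]$ to $p_i$ and $\neg p_i$. Both of these states move with probability $1$ to $c_{i+1}$, where $c_{n+1}=c_1$. Write $B(X)$ for the B\"uchi condition $\Inf\cap X\neq\emptyset$. We require
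\[
\Pr(B(\{p_i\}))+\Pr(B(\{\neg p_i\}))\le1
\]
for each $i$, and $\Pr(B(X))\ge1$ for the set $X$ of literals of each clause.

A satisfying valuation gives a memoryless scheduler that meets these requirements. Conversely, every path visits at least one of $p_i$ and $\neg p_i$ infinitely often. The first family of inequalities forces it almost surely to visit exactly one of them infinitely often, so that $\Inf$ defines a valuation. By the second family, this valuation almost surely satisfies every clause. \qed

\subsubsection{Proof of Proposition~\ref{prop:lower}.}
By Lemmas~\ref{lem:toflow} and~\ref{lem:normal}, the limit distribution of the scheduler $\sigma$ is $\pi_y$ for a normal $\I$-flow $(x,y)$. For an absorbing state $t$, we have $\Pr^\sigma_\iota(\Reach(\{t\}))=\pi_y(\{t\})=y(t,\{t\})$.

Let $\cD\in[\cO]_\U$ use $a_s$ in active states and arbitrary assignments elsewhere. Up to its switch, the two-phase process can be generated by sampling a path of $\cD$ and making the switching decisions along that path. It can switch in $t$ only if the path reaches $t$. By Lemma~\ref{lem:normal}, it follows that $y(t,\{t\})\le\Pr^\cD_\iota(\Reach(\{t\}))$.

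The probability of reaching a set of absorbing states is the sum of the probabilities of reaching its members. So $\cD$ meets every lower bound on these probabilities that $\sigma$ meets. Conversely, every DTMC in $[\cO]_\U$ is given by a scheduler. The claim on complexity follows from Theorem~\ref{thm:imdp}. \qed

\end{document}
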